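# Small area prediction intervals when the random effect and error distributions are all unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prediction intervals for small area means usually require the distribution of the sampling errors to be known, because it is confounded with that of the random effects. We study the Fay–Herriot model with a noisy covariate when no distribution is known, assuming that the sampling errors are symmetric, with a common shape and known scales. The unobservable error of a linear shrinkage predictor in one area is then distributed, up to scale, like the observable residual of an area with a suitable "conjugate" sampling variance. This gives intervals with exactly nominal finite-sample coverage whenever the area means and errors have a density given the covariates. We then determine how accurate the conditional coverage of a distribution-free interval can be. When the data are in fact normal, our interval is rate optimal among exact intervals with bounded conditional expected length, for every configuration of sampling variances in a fixed range. If overcoverage is allowed and the variances of the $n$ areas fill an interval, the best rate at a normal law is $n^{-1/2}$, up to logarithms, when the conjugate variance lies in that interval. It is $(\log n)^{-1/2}$ when it does not. For such variances, one procedure attains the latter rate at all laws with light tails and finite Fisher information.

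**Keywords:** Conditional coverage; conformal prediction; Fay–Herriot model; limited-angle tomography; measurement error.

## 1 Introduction

Small area methods improve a direct estimator $Y_j$ of an area mean $T_j$ by using auxiliary variables and data from other areas. In the model of Fay and Herriot (1979), $T_j$ is a linear function of covariates plus a normal random effect, and $Y_j-T_j$ is a normal sampling error with known variance $\sigma_j^2$. Ybarra and Lohr (2008) allowed the covariates to be measured with error.

Datta, Delaigle, Hall and Wang (2018) sought prediction intervals for this setting under fewer distributional assumptions. Their target is the conditional distribution of $T_j$ given the data from area $j$. They leave the law of the true covariate unspecified, but their theory needs normal random effects and normal sampling errors. In their Section 5 they note that these two laws are confounded, and conclude that one of them must be known.

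Most other guarantees also rest on a known error law. Hall and Maiti (2006) and Chatterjee et al. (2008) obtain high-order coverage accuracy in parametric models. Burris and Hoff (2020) and Armstrong et al. (2022) protect against an unknown distribution of the effects. Kim and Sen (2026) and Xie (2026) estimate that distribution, and Xie shows that the minimax error of conditional coverage over Sobolev classes is logarithmic. The last four papers work with normal, or approximately normal, sampling errors.

The closest work to ours is that of Zhang and Tuoto (2026). They show that, under any symmetric error law, conformal prediction is exact for the predictor that gives weight $1/2$ to the direct estimator. Their coverage is for identically distributed areas, or on average over areas. Since the weight is fixed, their interval does not in general approach the conditional one, even for normal data.

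We show that unequal sampling variances make other weights available. The residual of area $j$ calibrates exactly the weight $\sigma_j/(\sigma+\sigma_j)$ in an area with sampling variance $\sigma^2$. If $\nu^2$ is the variance of $T$ given the observed covariates, the normal-theory weight is calibrated by areas whose scale $\sigma_j$ equals
$$s=\nu^2/\sigma .$$
We call $s$ the *conjugate scale*. Our main results show that the presence of such areas determines what any distribution-free method can achieve. Suppose, for example, that $\sigma_1,\dots,\sigma_n$ are equally spaced in an interval $\mathcal S$ and that the data happen to be normal. The best root mean square error of the conditional tail probabilities then has the following order.

| Coverage required under all symmetric error laws | $s\in\mathcal S$ | $s\notin\mathcal S$ |
|---|---|---|
| Exactly $1-\alpha$, with bounded conditional expected length | $n^{-1/3}$ | $1$ |
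| At least $1-\alpha$ | $n^{-1/2}$, up to $(\log n)^5$ | $(\log n)^{-1/2}$ |

For such scales we also recover the nonlinear conditional interval of Datta et al. (2018), at light-tailed laws with a density. The procedure has finite-sample validity and is told none of the distributions.

Several ingredients are borrowed. The rank argument is that of conformal prediction (Vovk et al., 2005), and our random choice of a calibrating area resembles the random localisation of Hore and Barber (2025). With unequal scales, the model is a random coefficient regression on $\sigma_j$. Its identification through moments is due to Beran and Hall (1992), and logarithmic rates for its coefficient density appear in Hohmann and Holzmann (2016) and Gaillac and Gautier (2022). One of our lower bounds is guided by the principle that tomography detects an edge stably only from directions tangent to it (Quinto, 1993).

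Section 2 introduces the model and the exact interval. Section 3 states the results, and Section 4 constructs the intervals that may overcover. Proofs are in Section 5.

## 2 Model and estimators

### 2.1 Model and data

For areas $j=0,\dots,n$, the measurement error Fay–Herriot model is
$$Y_j=T_j+\sigma_je_j,\qquad T_j=\beta_0+\beta_1X_j+\beta_2^{\mathrm T}Q_j+V_j,\qquad W_j=X_j+U_j, \tag{2.1}$$
where $Q_j,X_j,U_j,V_j,e_j$ are independent. We observe $Y_j$ and $A_j=(W_j,Q_j^{\mathrm T})^{\mathrm T}$. We predict $T_0$, and drop the subscript $0$. The scales are known constants. The scale $\sigma>0$ is fixed, and $\sigma_1,\dots,\sigma_n$ lie in a fixed interval $\mathcal S=[\sigma_-,\sigma_+]$ with $\sigma_->0$.

Our procedures use only the first equation in (2.1). We assume that the vectors $Z_j=(A_j,T_j,e_j)\in\mathbb R^p$ are independent, with a common law in
$$\mathcal P=\{P:\ \text{given }A,\ (T,e)\text{ has a Lebesgue density that is even in }e\}.$$
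This class contains (2.1) whenever $V$ has a density and $e$ has a symmetric density. It also allows a nonlinear link, dependence between $|e|$ and $T$, and any variance of $e$.

An interval $[\hat t_-,\hat t_+]$ may depend on all the observations and on independent random numbers, and its limits may be infinite. Fix $\alpha\in(0,1)$. The interval is **valid** if $P(\hat t_-\le T\le\hat t_+)\ge1-\alpha$ for all $P\in\mathcal P$. It is **exact** if equality always holds.

Let $F(t\mid a,y)$ be the distribution function of $T$ given $(A,Y)=(a,y)$, and put $u_-=\alpha/2$ and $u_+=1-\alpha/2$. The oracle limits $t_\pm(a,y)$, which Datta et al. (2018) estimate, are the $u_\pm$ quantiles of $F$. We measure accuracy by
$$\rho=\rho(P)=\Big[\sum_\pm E\{F(\hat t_\pm\mid A,Y)-u_\pm\}^2\Big]^{1/2}. \tag{2.2}$$
In particular, the coverage conditional on all the data differs from $1-\alpha$ by at most $\sqrt2\,\rho$ in root mean square.

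### 2.2 Prediction intervals

For a function $\hat m$, a scale $v>0$ and a real number $q$, put
$$t(v,q)=\hat m(A)+\frac{v\{Y-\hat m(A)\}+\sigma q}{\sigma+v}.$$
Then
$$T\le t(v,q)\iff T-\hat m(A)-ve\le q. \tag{2.3}$$
When $v=\sigma_j$ and $\hat m$ is fixed, symmetry shows that $T-\hat m(A)-ve$ has the same law as the observable residual $D_j=Y_j-\hat m(A_j)$.

Sort areas $1,\dots,n$ by $\sigma_j$, and assign them alternately to sets $\mathcal I_1$ and $\mathcal I_2$. From $\mathcal I_1$ compute a least squares affine fit $\hat m$ of $Y_j$ on $A_j$. Let $\hat\nu^2$ be the positive part of the average of $D_j^2-\sigma_j^2$ over $\mathcal I_1$, and put $\hat s=\hat\nu^2/\sigma$. Let $k_0=\lceil2/\alpha\rceil$ and assume that $n\ge2k_0$.

1. Let $\hat d_k$ be the $k$th smallest value of $|\sigma_j-\hat s|$, $j\in\mathcal I_2$. Choose $k\ge k_0$ to minimise $\hat d_k+k^{-1/2}$, and let $\mathcal J$ consist of the corresponding $k$ areas.
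2. Draw $J$ uniformly from $\mathcal J$ and $\eta$ uniformly from $(0,1)$. Let $D_{(1)}\le\dots\le D_{(k-1)}$ be the residuals of the areas in $\mathcal J\setminus\{J\}$.
3. With $l_\pm=\lfloor ku_\pm+\eta\rfloor$, put
$$\hat t_\pm=t(\sigma_J,D_{(l_\pm)}). \tag{2.4}$$

Since $k\ge k_0$, we have $1\le l_-\le l_+\le k-1$, so both limits are finite.

## 3 Theoretical properties

### 3.1 Conditions

Write $L=\log n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

We call $P$ **normal** if $(A,T)$ has a nondegenerate normal law and $e\sim N(0,1)$ is independent of it. We then write $m(A)=E(T\mid A)$, $\nu^2=\mathrm{var}(T\mid A)$ and $s=\nu^2/\sigma$. In model (2.1),
$$\nu^2=\sigma_V^2+\beta_1^2\,\frac{\sigma_X^2\sigma_U^2}{\sigma_X^2+\sigma_U^2}.$$
The normal-theory weights on the direct estimator at scales $\sigma$ and $s$ add up to one.

An interval is **regular** at a normal law if $E\{\hat t_+-\hat t_-\mid Y-m(A)=y\}$ is bounded in $y$. The bound may depend on $n$.

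Some results need the scales to fill $\mathcal S$:

> **(D)** $\sigma_-<\sigma_+$, and for a fixed $c_0>0$, every subinterval of $\mathcal S$ of length $h\ge n^{-2/3}$ contains at least $c_0nh$ of the $\sigma_j$.

This holds almost surely, for large $n$, if the $\sigma_j$ are sampled from a density bounded below on $\mathcal S$.

Our general lower bound applies when an oracle limit has, somewhere, a slope that no area can calibrate:

> **(N)** $P$ has a density $f$. For $a$ near some $a_0$, we have $f(a,t,e)\ge c\exp\{-C(t^2+e^2)\}$, and $t_\pm$ and $\partial t_+/\partial y$ are continuous in $(a,y)$. For some $y_0$, the slope $\theta=\partial t_+(a_0,y_0)/\partial y$ satisfies $\sigma|\theta|\ne v|1-\theta|$ for all $v\in\mathcal S$. Moreover $t_0=t_+(a_0,y_0)$ differs from both $t_\pm(a_0,2t_0-y_0)$.

The last requirement says that changing the sign of $e$ moves the chosen point off the boundary of the oracle coverage region.

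### 3.2 Exact intervals

**Theorem 1.** *For all $n\ge2k_0$ and all scales, the interval (2.4) is exact. Indeed, $P(T\le\hat t_\pm)=u_\pm$ for every $P\in\mathcal P$.*

For a normal law, let $d_1\le\dots\le d_n$ be the ordered values of $|\sigma_j-s|$, and define
$$r_n=\min_{1\le k\le n}\max(d_k,k^{-1/2}).$$

**Theorem 2.** *Let $P$ be normal. The following hold with constants that do not depend on $\sigma_1,\dots,\sigma_n\in\mathcal S$.*

*(i) For large $n$, the interval (2.4) is regular at $P$ and has $\rho(P)\le Cr_n$.*

*(ii) Every exact interval that is regular at $P$ has $\rho(P)\ge cr_n$.*

The rate $r_n$ is of order $n^{-1/2}$ if a fixed fraction of the areas have scale $s$. It is of order $n^{-1/3}$ for equally spaced scales whose range contains $s$. It is bounded away from zero if $s\notin\mathcal S$.

Like all our lower bounds, part (ii) holds at the single law $P$, even for intervals designed with knowledge of $P$. Its proof shows that the symmetrised coverage function of any exact regular interval is a sum of *nonnegative* functions of the variables $T-m(A)\pm\sigma_je$. In this sense (2.3) is the only source of exactness.

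### 3.3 Valid intervals

Allowing overcoverage restores consistency, for nonlinear oracle limits as well as linear ones.

**Theorem 3.** *(i) Assume (D). The interval of Section 4.1 is valid. Suppose that $P\in\mathcal P$ has a density $f$, that $T$ and $e$ are sub-Gaussian, and that $A$ has all moments. Then this interval has $\rho(P)\to0$. If also $\sqrt f$ has a square-integrable weak gradient, then $\rho(P)=O(L^{-1/2})$.*

*(ii) If $P\in\mathcal P$ satisfies (N), then for large $n$ every valid interval has $\rho(P)\ge cL^{-1/2}$, whatever the scales in $\mathcal S$.*

In model (2.1), the gradient condition holds if $Q$, $U$, $V$ and $e$ have finite Fisher information, because convolution does not increase that information. Thus both normal and Laplace measurement errors are covered, and $X$ need not have a density.

**Theorem 4.** *Let $P$ be normal and $n$ large.*

*(i) Assume (D) and $s\in\mathcal S$. The interval of Section 4.2, which does not depend on $P$, is valid and has $\rho(P)\le CL^5n^{-1/2}$. Every valid interval has $\rho(P)\ge cn^{-1/2}$.*

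*(ii) If $s\notin\mathcal S$, every valid interval has $\rho(P)\ge cL^{-1/2}$. Under (D) this rate is attained.*

*(iii) Suppose that $P$ arises from (2.1) with nondegenerate normal components, $\beta_1\ne0$ and $\sigma_U\ne\sigma_X$. Then the lower bound in (ii) holds even if coverage at least $1-\alpha$ is required only in model (2.1), with $U,V,e$ symmetric, $\mathrm{var}(e)=1$ and $\mathrm{var}(U)=\sigma_U^2$.*

Within one survey, therefore, some areas can admit a nearly parametric rate while others admit only a logarithmic one. What separates them is their sampling variance. Datta et al. (2018) report a different dichotomy, according as $W$ is zero or not. We do not use it, and note that their estimator is unchanged when a constant is added to every value of $W$.

Three questions remain open here. We have not determined the power of $L$ in Theorem 4(i). We do not know whether Theorem 2(ii) survives if exactness is required only when $e$ is independent of $(A,T)$. We also have no matching rates at non-normal laws that violate (N).

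## 4 Constructing valid intervals

The two constructions below establish rates and are not tuned for small samples. Assume (D) and put $K=\lceil L\rceil$. Both return $\mathbb R$ if $n<n_0$, where $n_0$ depends only on $\alpha,\sigma,\mathcal S,c_0$ and $p$. They use the following instance of polynomial reproduction by norming sets (see Wendland, 2005, Chapter 3).

**Lemma 1.** *Let $I\subset\mathcal S$ be an interval with $|I|\ge n^{-3/5}$, and let $k\le K$. Let $\ell$ be a linear functional on polynomials $g$ of degree at most $k$, with $|\ell(g)|\le M\max_I|g|$. For $n\ge n_0$ there are weights $w_j$, $j\in\mathcal I_2$, vanishing unless $\sigma_j\in I$, such that*
$$\sum_jw_jg(\sigma_j)=\ell(g),\qquad\sum_j|w_j|\le2M,\qquad\max_j|w_j|\le\frac{CML^2}{n|I|}.$$

Since $\mathcal P$ imposes no tail condition, we check the tails from the data. Put
$$\Lambda=1+\frac{\max_{\mathcal I_1}|Y_j|}{\min(1,\sigma_-)},\qquad\Lambda'=\max_{\mathcal I_1}\|A_j\|_\infty,\qquad\Gamma=n^{1/(6p)}.$$
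Both constructions also return $\mathbb R$ if $\Lambda>L$ or $\Lambda'>\Gamma$.

**Lemma 2.** *Let $\pi$ be the probability, given the data in $\mathcal I_1$, that $\max(|T|,|e|)>\Lambda$ or $\|A\|_\infty>\Lambda'$. Uniformly over $\mathcal P$, we have $P(\pi>2n^{-1/2})\le2\exp(-c\sqrt n)$.*

### 4.1 A nonparametric interval

Let $\xi=\varepsilon L/\Lambda$, where $\varepsilon>0$ is a small constant depending only on $\mathcal S$. Let $w^{(k,l)}$ be the weights of Lemma 1, with $I=\mathcal S$, that extract the coefficient of $v^l$ from polynomials in $v$ of degree at most $k$. Estimate the characteristic function $\varphi$ of $Z$ by
$$\hat\varphi(\omega_0,\omega_1,\omega_2)=\sum_{j\in\mathcal I_2}\sum_{0\le l\le k\le K}\frac{(iY_j)^k}{k!}\,\omega_1^{k-l}\omega_2^{l}\,w_j^{(k,l)}\exp(i\omega_0^{\mathrm T}A_j)\,1\{|Y_j|\le(1+\sigma_+)\Lambda\}.$$

Draw $\zeta=(\zeta_A,\zeta_T,\zeta_e)\in\mathbb R^p$, with independent coordinates having density proportional to $\{\sin(x/4)/x\}^4$. It has finite variance, and its characteristic function $\varphi_\zeta$ vanishes outside $[-1,1]^p$. Put
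$$\tilde Z=(\tilde A,\tilde T,\tilde e)=Z+\zeta/\xi .$$
Both $\tilde A$ and $\tilde Y=\tilde T+\sigma\tilde e$ are observable.

Let $\hat f_0$ be the Fourier inverse of $\hat\varphi(\omega)\varphi_\zeta(\omega/\xi)$. Let $\hat f$ be its positive part, restricted to $[-2\Gamma,2\Gamma]^p$ and normalised to a density. Let $\hat q_\pm(a,y)$ be the quantiles, at levels $u_\pm\pm1/L$, of $T$ given $(A,T+\sigma e)=(a,y)$ under $\hat f$. Use a fixed density wherever a normalising constant vanishes. The limits are
$$\hat t_\pm=\hat q_\pm(\tilde A,\tilde Y)-\zeta_T/\xi .$$

### 4.2 A multiscale interval

The interval (2.4) uses only areas close to the conjugate scale. Here, distant areas estimate the smooth part of the distribution in (2.3), and close areas supply its fine detail.

Let $\tilde s$ be the point nearest to $\hat s$ in a finite grid of $\mathcal S$ with mesh at most $1/n$. Put $l^*=\lfloor\frac12\log_2n\rfloor$ and $\delta=2^{-l^*}$. With $\Phi$ the standard normal distribution function, let
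$$g_0=\Phi,\qquad g_l(x)=\Phi(2^lx)-\Phi(2^{l-1}x)\quad(1\le l\le l^*).$$
Let $w^{(l)}$ be the weights of Lemma 1 for evaluation at $\tilde s$. Here we take $k=K$ and an interval $I_l\ni\tilde s$ of length $2^{-l}/L$. With $\lambda=n^{1/2}L^{-4}$, define
$$\psi_j(q)=\sum_{l=0}^{l^*}w_j^{(l)}g_l(q-D_j),\qquad\hat G=\sum_{j\in\mathcal I_2}\psi_j,\qquad\Delta=\lambda\sum_{j\in\mathcal I_2}\psi_j^2+5L^5n^{-1/2}.$$
On the grid $n^{-1}\mathbb Z\cap[-n,n]$, let $q_+$ be the smallest point with $\hat G-\Delta\ge u_+$, and $q_-$ the largest with $\hat G+\Delta\le u_-$. Return $\mathbb R$ if either does not exist or if $q_->q_+$. Otherwise put $\hat t_\pm=t(\tilde s,q_\pm\pm L\delta)$.

## 5 Technical arguments

Notation introduced within a proof is local to it. For a function $g$ of $Z$, we write $\bar g$ for the function obtained by replacing $e$ with $-e$. Throughout, $\gamma^*$ is the indicator that the oracle interval covers $T$, $S^*=\gamma^*+\bar\gamma^*$, and $z=\Phi^{-1}(u_+)$.

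### 5.1 Proof of Theorem 1

Condition on the data in $\mathcal I_1$, which fix $\hat m$ and $\mathcal J$. Put $D^*=T-\hat m(A)-\sigma_Je$. Given $J=j$, replacing $D_j$ by $D^*$ does not change the law of $(D_i)_{i\in\mathcal J}$. Hence the rank of $D^*$ in the modified vector has the same law as the rank of $D_J$ in the original one.

The residuals are independent and continuous, so there are no ties. As $J$ is uniform and independent of them, this rank is uniform on $\{1,\dots,k\}$. By (2.3), $T\le\hat t_\pm$ if and only if the rank is at most $l_\pm$. This event has probability $E\lfloor ku_\pm+\eta\rfloor/k=u_\pm$. ∎

### 5.2 Proof of part (i) of Theorem 2

The variable $T-m(A)-se$ is uncorrelated with $(A,Y)$, and hence independent of it. Let $G_0$ be its distribution function, that of $N(0,\nu^2+s^2)$. Substitution gives
$$F\{t(v,q)\mid A,Y\}=G_0\Big(\frac{(\sigma+s)\{q+\hat m(A)-m(A)\}+(v-s)\{Y-m(A)\}}{\sigma+v}\Big).$$
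Both $G_0'(x)$ and $xG_0'(x)$ are bounded. So, for $v\in\mathcal S$ and all $q$,
$$|F\{t(v,q)\mid A,Y\}-G_0(q)|\le C\big[|v-s|\{1+|Y-m(A)|\}+|\hat m(A)-m(A)|\big]. \tag{5.1}$$
Let $G^v$ be the distribution function of $T-\hat m(A)+ve$ given $\hat m$, and let $\|\cdot\|$ be the $L^2$ norm under the law of $A$. In the same way,
$$\sup_q|G^v(q)-G_0(q)|\le C(|v-s|+\|\hat m-m\|). \tag{5.2}$$
The usual moment formulae for least squares with a normal design give, for large $n$,
$$E\|\hat m-m\|^2+E(\hat s-s)^2\le C/n. \tag{5.3}$$

Let $k^*$ attain the minimum defining $r_n$. If $k^*<2k_0$ then $r_n\ge c$, and the bound is trivial. Otherwise, at least $\lfloor k^*/2\rfloor$ areas of $\mathcal I_2$ have scales within $r_n$ of $s$. The chosen $k$ and $\mathcal J$ therefore satisfy
$$k^{-1/2}+\max_{\mathcal J}|\sigma_j-s|\le C(r_n+|\hat s-s|).$$

The empirical distribution function of $(D_j)_{j\in\mathcal J}$, evaluated at $D_{(l_\pm)}$, is within $2/k$ of $u_\pm$. Given the data in $\mathcal I_1$, its squared supremum distance from $k^{-1}\sum_{\mathcal J}G^{\sigma_j}$ has mean at most $C/k$, by symmetrisation and Doob's inequality. Now (5.1)–(5.3) and $r_n\ge n^{-1/2}$ give $\rho\le Cr_n$.

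The length of (2.4) does not involve $(A,Y)$ and has finite mean, so the interval is regular. ∎

### 5.3 Proof of part (ii) of Theorem 2

Put $R=T-m(A)$ and, in this proof, $D_j=Y_j-m(A_j)$. Under $P$, let $\gamma(r,e)$ be the probability of coverage given $(R,e)=(r,e)$. Let $h_j(x)$ be the probability of coverage given $D_j=x$.

**Step 1: Exactness forces a representation.** Let $\mu_0$ be the law of $(R,e)$ under $P$, and let $\mu$ be any law on $\mathbb R^2$ with a density even in $e$. Keep the law of $A$, and let $(R,e)$ be independent of $A$ with law $(1-\epsilon)\mu_0+\epsilon\mu$. The coverage is a polynomial in $\epsilon$, and it is constant by exactness. Its derivative at zero is
$$\int\Big\{\gamma(r,e)+\sum_{j=1}^nh_j(r+\sigma_je)\Big\}\,d(\mu-\mu_0)=0 .$$
Let $s_1,s_2,\dots$ be the distinct values among $\sigma_1,\dots,\sigma_n$. Since $\mu$ is arbitrary,
$$S:=\gamma+\bar\gamma=\kappa+\sum_i\{b_i(r-s_ie)+b_i(r+s_ie)\}\quad\text{a.e.} \tag{5.4}$$
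Here $\kappa$ is a constant, and $b_i$ equals $-\sum_{j:\sigma_j=s_i}h_j$ plus a constant that we may choose.

**Step 2: The terms are nonnegative.** For bounded $g$, put
$$M_Ng=\frac1{2\log N}\int_{1\le|x|\le N}g(x)\,\frac{dx}{|x|}.$$
Composing $g$ with a fixed nonconstant affine map changes $M_Ng$ by $o(1)$ as $N\to\infty$. Let $N\to\infty$ along a sequence on which every $M_Nb_i$ converges. Choose the constants in the $b_i$ so that all these limits are zero.

Apply $M_N$ to (5.4) along each line through the origin, and average over directions. By bounded convergence, the right side tends to $\kappa$.

The integral of $\gamma$ with respect to $r$ along the line $r+\sigma e=y$ is the expected length given $Y-m(A)=y$. By regularity, the integral of $S$ over the disc of radius $N$ is therefore $O(N)$. Hence $S/(r^2+e^2)$ is integrable outside the unit disc, and the left side tends to zero. Thus $\kappa=0$.

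Next apply $M_N$, in the variable $e$, along the line $r=x+s_ie$. The term $b_i(x)$ is constant on this line, and the average of every other term tends to zero. Since $S\ge0$, we conclude that $b_i\ge0$ almost everywhere.

**Step 3: Consequences of accuracy.** Use the coordinates
$$x=\frac{r-se}{(\nu^2+s^2)^{1/2}},\qquad y=\frac{r+\sigma e}{(\nu^2+\sigma^2)^{1/2}},$$
which are independent standard normal variables under $P$. Then $\gamma^*=1(|x|\le z)$. The interval covers $T$ when $\Phi(x)$ lies between the two numbers $F(\hat t_\pm\mid A,Y)$, and these are independent of $x$.

Put $\omega=\min_\pm|\Phi(x)-u_\pm|$. Integrating first over the uniform variable $\Phi(x)$ gives $E(\omega|\gamma-\gamma^*|)\le\rho^2/2$. By symmetry,
$$E\{\min(\omega,\bar\omega)\,|S-S^*|\}\le\rho^2. \tag{5.5}$$
The centred variables $h_j(D_j)$ are mutually orthogonal projections of the centred coverage probability given $D_1,\dots,D_n$. Therefore
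$$\sum_j\mathrm{var}\,h_j(D_j)\le2\rho^2. \tag{5.6}$$

Each $r-s_ie$ is a positive multiple of $x_i=x-\lambda_iy$, where
$$c|s_i-s|\le|\lambda_i|\le C|s_i-s|.$$
From now on, $b_i$ denotes $b_i(r-s_ie)$ regarded as a function of $x_i$. Then
$$S=\sum_i(b_i+\bar b_i),\qquad\sum_iEb_i=1-\alpha. \tag{5.7}$$

**Step 4: Lines far from the oracle region carry little weight.** Along any line on which $x$ or some $x_i$ is constant, $\bar x$ is an affine function of $y$ with slope bounded away from zero. We can therefore fix a rectangle
$$\mathcal R=\{|x|\le z+3,\ y_0\le y\le y_0+1\}$$
on which $|\bar x|\ge z+4$. Fix $\lambda_0>0$ so small that $\lambda_0\max_{\mathcal R}(|y|,|\bar y|)\le1$ and $(z+2)/(1+\lambda_0^2)\ge z+1$.

Let $B_i=\{|x_i|>z+2\}$ if $|\lambda_i|\le\lambda_0$, and let $B_i=\mathbb R^2$ otherwise. Put $\mathcal O=\{|x|\ge z+1,\ |\bar x|\ge z+1\}$. We claim that $P(\mathcal O\mid x_i)\ge c$ on $B_i$.

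Given $x_i$, the variable $y$ is normal with variance in $[c,1]$, and $x$ has mean $x_i/(1+\lambda_i^2)$. The condition on $\bar x$ excludes an interval of $y$ of bounded length. If $|\lambda_i|>\lambda_0$, so does the condition on $x$. If $|\lambda_i|\le\lambda_0$ and $|x_i|>z+2$, the condition on $x$ holds on a half-line starting at the conditional mean of $y$. In both cases a probability bounded below remains, which proves the claim.

On $\mathcal O$ we have $S^*=0$ and $\min(\omega,\bar\omega)\ge c$. By Step 2 and (5.5),
$$\sum_iE(b_i1_{B_i})\le CE(S1_{\mathcal O})\le C\rho^2. \tag{5.8}$$

**Step 5: Scales far from $s$ carry little weight.** Choose a bounded function $k$ on $[y_0,y_0+1]$ with $\int k=\int yk=0$ and $\int y^2k=1$. Put
$$g=(x^2-z^2)\,k(y)\,1_{\mathcal R}.$$
Then $\int gS^*\,dx\,dy=0$ and $|g|\le C\min(\omega,\bar\omega)$. The normal density is bounded below on $\mathcal R$, so (5.5) gives $|\int gS\,dx\,dy|\le C\rho^2$.

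Insert (5.7) into this integral. By (5.8), the terms $b_i1_{B_i}$ and their reflections contribute $O(\rho^2)$ in total. The reflection of $b_i1_{B_i^c}$ vanishes on $\mathcal R$. Finally, if $|\lambda_i|\le\lambda_0$ and $|x_i|\le z+2$, then $\int g(x_i+\lambda_iy,y)\,dy=\lambda_i^2$. Hence
$$\sum_{i:|\lambda_i|\le\lambda_0}\lambda_i^2\int_{|x_i|\le z+2}b_i\,dx_i\le C\rho^2 .$$
The density of $x_i$ is at most one. Using (5.8) once more,
$$\sum_i(s_i-s)^2\,Eb_i\le C\rho^2. \tag{5.9}$$

**Step 6: Completion.** We have $P(B_i)\ge c$ and
$$P(B_i)\,Eb_i=E(b_i1_{B_i})-\mathrm{cov}(b_i,1_{B_i})\le E(b_i1_{B_i})+\sum_{j:\sigma_j=s_i}\{\mathrm{var}\,h_j(D_j)\}^{1/2}.$$
By the definition of $r_n$, at most $r_n^{-2}$ areas have $|\sigma_j-s|\le r_n/2$. For their scales, use the last display with (5.6), (5.8) and the Cauchy–Schwarz inequality. For the other scales, use (5.9). Then (5.7) gives
$$1-\alpha\le C(\rho^2+\rho/r_n+\rho^2/r_n^2).$$
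Since $r_n\le C$, it follows that $\rho\ge cr_n$. ∎

### 5.4 Lemmas

**Proof of Lemma 1.** Cut $I$ into $4K^2$ equal cells. By (D), each contains the scales of at least $cn|I|/K^2$ areas of $\mathcal I_2$. Let $g_i$ be the average of $g(\sigma_j)$ over these areas in cell $i$.

Markov's inequality for polynomials states that $\max_I|g'|\le2k^2|I|^{-1}\max_I|g|$. It implies $\max_I|g|\le2\max_i|g_i|$. By the Hahn–Banach theorem, $\ell(g)=\sum_ic_ig_i$ with $\sum_i|c_i|\le2M$. Spread each $c_i$ evenly over the areas in its cell. ∎

**Proof of Lemma 2.** Let $q$ be the smallest number with $P\{\max(|T|,|e|)>q\}\le n^{-1/2}$. Then $P\{\max(|T|,|e|)\ge q\}\ge n^{-1/2}$. Given $(T_j,|e_j|)$, symmetry shows that $|Y_j|=|T_j|+\sigma_j|e_j|$ with probability at least $1/2$. Hence
$$P(\Lambda<q)\le(1-n^{-1/2}/2)^{|\mathcal I_1|}.$$
The same argument applies directly to $\|A\|_\infty$. ∎

The remaining lower bounds use a change of measure in the spirit of Brown and Low (1996).

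**Lemma 3.** *Let $P\in\mathcal P$, and let $dP'=g\,dP$ be a probability law with $0\le g\le M$. Suppose that $E\{E(g\mid A,T+ve)^2\}\le1+M/n$ for all $v\in\mathcal S$. Then any interval satisfies*
$$P'(\hat t_-\le T\le\hat t_+)\le E(g\gamma^*)+C_M\,\rho(P).$$

*Proof.* Fix the data from areas $1,\dots,n$ and the random numbers. Consider the event that the interval covers $T$ but $\gamma^*=0$. Its probability under $P'$ is at most $M$ times its probability under $P$. The latter is at most the conditional mean of $\sum_\pm|F(\hat t_\pm\mid A,Y)-u_\pm|$. The likelihood ratio of the fixed data has second moment at most $\exp(M)$. Average over those data and apply the Cauchy–Schwarz inequality. ∎

### 5.5 Proof of part (i) of Theorem 3

**Step 1: Estimating the density of $\tilde Z$.** Condition on the data in $\mathcal I_1$, and suppose that $\Lambda\le L$, $\Lambda'\le\Gamma$ and $\pi\le2n^{-1/2}$. Constants in Steps 1 and 2 do not depend on $P$.

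Expansion in Chebyshev polynomials shows that each coefficient of a polynomial $g$ of degree at most $k$ is bounded by $C^k\max_{\mathcal S}|g|$. So, for $\|\omega\|_\infty\le\xi$, Lemma 1 bounds the contribution of one area to $\hat\varphi(\omega)$ by
$$CL^2n^{-1}\exp(C_1\xi\Lambda)=CL^2n^{C_1\varepsilon-1}.$$
The standard deviation of $\hat\varphi(\omega)$ is therefore at most $CL^2n^{C_1\varepsilon-1/2}$.

The mean of $\hat\varphi(\omega)$ is unchanged if every $Z_j$ is replaced by the same vector $Z$. The resulting expression is bounded by $CL^2n^{C_1\varepsilon}$. When $\max(|T|,|e|)\le\Lambda$ the truncation is inactive, and
$$\sum_l\omega_1^{k-l}\omega_2^l\sum_jw_j^{(k,l)}(T+\sigma_je)^k=(\omega_1T+\omega_2e)^k .$$
By Taylor's theorem, the expression then differs from $\exp(i\omega^{\mathrm T}Z)$ by at most $(2\varepsilon L)^{K+1}/(K+1)!$. Choose $\varepsilon\le1$ so that this is at most $1/n$ and $C_1\varepsilon\le1/20$. We obtain $E|\hat\varphi(\omega)-\varphi(\omega)|\le Cn^{-2/5}$.

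Let $\tilde f$ be the density of $\tilde Z$. As $\varepsilon\le\xi\le L$, Fourier inversion gives $E|\hat f_0-\tilde f|\le Cn^{-1/3}$ at every point. The cube $[-2\Gamma,2\Gamma]^p$ has volume $Cn^{1/6}$. By Chebyshev's inequality for $\zeta$, the mass of $\tilde f$ outside it is at most $\pi+C\Gamma^{-2}$. Normalisation at most doubles an $L^1$ error, so
$$E\|\hat f-\tilde f\|_1\le Cn^{-1/(3p)}. \tag{5.10}$$

**Step 2: Validity.** The interval covers $T$ exactly when $\tilde T$ lies between the two numbers $\hat q_\pm(\tilde A,\tilde Y)$. This event has probability $1-\alpha+2/L$ under $\hat f$. By (5.10) and Lemma 2, the coverage is at least
$$1-\alpha+2/L-Cn^{-1/(3p)}-2\exp(-c\sqrt n),$$
which exceeds $1-\alpha$ for $n\ge n_0$.

**Step 3: Accuracy.** Put $H(f,g)=\|\sqrt f-\sqrt g\|_2$. Consider the conditional laws of $T$ given $(A,T+\sigma e)$ under two densities $f$ and $g$. Their squared total variation distance has $f$-mean at most $4H^2(f,g)$. To see this, bound total variation by $H$, and on each fibre apply the inequality
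$$\big\|\,u/\|u\|-v/\|v\|\,\big\|\le2\|u-v\|/\|u\|$$
to $u=\sqrt f$ and $v=\sqrt g$.

Under the moment assumptions, the conditions of Step 1 fail with probability $O(1/n)$, and $E\Lambda^2=O(L)$. Given $\zeta$ and the data from the other areas, $\tilde Z$ has density $f_\zeta=f(\cdot-\zeta/\xi)$. Apply the preceding bound to $f_\zeta$ and $\hat f$, and use
$$H(f_\zeta,\hat f)\le H(f_\zeta,f)+H(f,\tilde f)+\|\tilde f-\hat f\|_1^{1/2}.$$
By convexity, $H^2(f,\tilde f)$ is at most the mean over $\zeta$ of $H^2(f,f_\zeta)$. With (5.10), this gives
$$\rho^2\le C\,EH^2(f,f_\zeta)+O(L^{-2}).$$
Since $E\xi^{-2}=O(1/L)$ and translation is continuous in $L^2$, we have $\rho\to0$. Under the gradient condition, $H(f,f_\zeta)\le\|\nabla\sqrt f\|_2\,|\zeta|/\xi$, and so $\rho^2=O(1/L)$. ∎

### 5.6 Proof of part (ii) of Theorem 3

Let $\mathcal A$ be a small ball around $a_0$, and let $\psi(t,e)=c\exp\{-C(t^2+e^2)\}$ be the minorant in (N). Put $e_0=(y_0-t_0)/\sigma$. Convolutions below act on $(t,e)$, for fixed $a\in\mathcal A$.

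Near $(a_0,t_0,e_0)$, the function $\bar\gamma^*$ is constant, and $\gamma^*$ is the indicator of one side of the $C^1$ curve $t=t_+(a,t+\sigma e)$. At that point, the unit normal $\mathbf n_0$ of the curve is parallel to $(1-\theta,-\sigma\theta)$. By (N), $\mathbf n_0$ lies outside the closed set $\mathcal V$ formed by the lines spanned by $(1,\pm v)$, $v\in\mathcal S$.

**Step 1: The perturbation.** Choose a Schwartz function $k$ whose Fourier transform is real, even in each coordinate, nonzero at $\mathbf n_0$, and compactly supported outside $\mathcal V$. In particular $\int k=0$. For large $\xi$, put $k_\xi=\xi^2k(\xi\,\cdot)$ and
$$H=k_\xi*(S^*\psi),\qquad h=1(a\in\mathcal A)\,\frac{k_\xi*\mathrm{sign}(H)}{\|k\|_1}.$$
Then $|h|\le1$, $h$ is even in $e$, and
$$\int h\psi\gamma^*=\frac12\int h\psi S^*=\frac1{2\|k\|_1}\int_{\mathcal A\times\mathbb R^2}|H| . \tag{5.11}$$

**Step 2: Its effect on coverage.** Let $\mathbf p$ lie on a short arc of the curve near $(t_0,e_0)$, with outward unit normal $\mathbf n$. For real $x$, dominated convergence gives, as $\xi\to\infty$,
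$$H(\mathbf p+x\mathbf n_0/\xi)\to\psi(\mathbf p)\int k(\mathbf w)\,1\{\langle\mathbf w,\mathbf n\rangle\ge x\langle\mathbf n_0,\mathbf n\rangle\}\,d\mathbf w .$$
The limit is a continuous function of $x$. It is not identically zero, since otherwise the Fourier transform of $k$ would vanish at $\mathbf n$, which is close to $\mathbf n_0$.

The map $(\mathbf p,x)\mapsto\mathbf p+x\mathbf n_0/\xi$ is injective and has Jacobian at least $c/\xi$. Fatou's lemma in $(a,\mathbf p,x)$ shows that (5.11) is at least $c/\xi$ for large $\xi$.

**Step 3: Its effect on the data.** Fix $v\in\mathcal S$, and rotate the coordinates so that the first is proportional to $t+ve$. The function $\psi$ is still a product of two Gaussians. As a function of the second coordinate, $h$ is bounded by one and has no spectrum in $(-c\xi,c\xi)$.

When integrating $h$ against the Gaussian in that coordinate, we may therefore remove the low frequencies of the Gaussian by a smooth cut-off. The remainder has $L^1$ norm at most $C\exp(-c\xi^2)$, because its Fourier transform and the derivative of that transform have $L^2$ norms of this order. Since $\psi\le f$,
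$$|E(h\psi/f\mid A,T+ve)|\le C\exp(-c\xi^2),$$
uniformly in $v$. Take $\xi=C_2\sqrt L$, with $C_2$ so large that this is $O(1/n)$.

**Step 4: Completion.** Put $g=(1-h\psi/f)/(1-\int h\psi)$. Then $dP'=g\,dP$ belongs to $\mathcal P$ and satisfies the conditions of Lemma 3. Validity and Step 2 give
$$1-\alpha\le1-\alpha-c/\xi+O(1/n)+C\rho .$$
Hence $\rho\ge cL^{-1/2}$. ∎

### 5.7 Proof of Theorem 4

**Step 1: Validity of the multiscale interval.** Let $P\in\mathcal P$ be arbitrary. Condition on the data in $\mathcal I_1$, and suppose that $\Lambda\le L$ and $\pi\le2n^{-1/2}$. Write $R=T-\hat m(A)$, and let $G$ be the common distribution function of $R+\tilde se$ and $R-\tilde se$. Put
$$G_\delta(q)=E\,\Phi\{(q-R-\tilde se)/\delta\}=\sum_lE\,g_l(q-R-\tilde se).$$

Fourier inversion gives $|\Phi^{(K+1)}|\le\sqrt{K!}$. So, when $|e|\le L$, the function $v\mapsto g_l(q-R-ve)$ differs on $I_l$ from its Taylor polynomial of degree $K$ at $\tilde s$ by at most $2\sqrt{K!}/(K+1)!\le1/n$. Consequently
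$$\Big|\sum_jw_j^{(l)}g_l(q-R-\sigma_je)-g_l(q-R-\tilde se)\Big|\le\frac2n+3\cdot1(|e|>L).$$
Taking expectations and summing over $l$ gives $|E\hat G-G_\delta|\le CLn^{-1/2}$.

By Lemma 1, $|w_j^{(l)}|\le CL^32^l/n$. Hence $|\psi_j|\le CL^3n^{-1/2}$, and $|\lambda\psi_j|\le1/2$ for $n\ge n_0$. The inequality $\exp(x-x^2)\le1+x$, valid for $|x|\le1/2$, yields
$$E\exp\Big\{\pm\lambda(\hat G-E\hat G)-\lambda^2\sum_j\psi_j^2\Big\}\le1 .$$
Apply Markov's inequality at level $n^4$ and sum over the grid. With probability $1-O(n^{-2})$,
$$|\hat G(q)-G_\delta(q)|\le\Delta(q)-1/n\quad\text{at every grid point }q. \tag{5.12}$$
On this event,
$$G(q_++L\delta)\ge G_\delta(q_+)-\Phi(-L)\ge u_++1/n-\Phi(-L),$$
and the lower limit is treated in the same way. By (2.3) and Lemma 2, the coverage is at least $1-\alpha+2/n-O(n^{-2})$, uniformly over $\mathcal P$. This proves validity.

**Step 2: Its accuracy.** Now let $P$ be normal, with $s\in\mathcal S$. With probability $1-O(1/n)$, the tail checks are passed, $\pi\le2n^{-1/2}$, and $\|\hat m-m\|\le1$. Condition on such data in $\mathcal I_1$.

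The variables $D_j$ and $R+\tilde se$ have densities bounded by a constant. Hence $Eg_l(q-D_j)^2\le C2^{-l}$, and
$$E\sum_j\psi_j^2\le(l^*+1)\sum_l\sum_j(w_j^{(l)})^2\,C2^{-l}\le CL^5/n .$$
The summands $\psi_j^2$ are independent and at most $CL^6/n$. Chernoff's inequality shows that, with probability $1-O(n^{-2})$, we have $\sum_j\psi_j^2\le CL^7/n$ on the whole grid. Then $\Delta\le CL^5n^{-1/2}$ there.

The function $G_\delta$ is Lipschitz, and by Chebyshev's inequality it increases from $o(1)$ to $1-o(1)$ across the grid. So (5.12) and the definition of $q_\pm$ show that both points exist, that $q_-<q_+$, and that
$$|G(q_\pm\pm L\delta)-u_\pm|\le CL^5n^{-1/2}.$$
As $s\in\mathcal S$, we have $|\tilde s-s|\le|\hat s-s|+1/n$. Now (5.1)–(5.3) give $\rho\le CL^5n^{-1/2}$.

**Step 3: The lower bound in (i).** Apply Lemma 3 with $g=1-n^{-1/2}(S^*-ES^*)$, which is even in $e$. By symmetry,
$$E(g\gamma^*)=1-\alpha-\tfrac12n^{-1/2}\,\mathrm{var}(S^*).$$
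The variance is positive, so validity forces $\rho\ge cn^{-1/2}$.

**Step 4: Part (ii).** The oracle limits are affine, with slope $\theta=s/(\sigma+s)$ in $y$. Thus $\sigma\theta/(1-\theta)=s\notin\mathcal S$. The last requirement in (N) fails for at most two values of $y_0$, and the other requirements are immediate. Both assertions follow from Theorem 3.

**Step 5: Part (iii).** Put $\kappa=\sigma_X^2/(\sigma_X^2+\sigma_U^2)$, so that $\kappa\notin\{0,\frac12,1\}$. The oracle covers $T$ when $|x|\le z$, where
$$x=x_1+x_2+x_3+x_4=\frac{\beta_1(1-\kappa)(X-EX)-\beta_1\kappa U+V-se}{(\nu^2+s^2)^{1/2}}$$
and $x_1,\dots,x_4$ are the four terms in order. For $\epsilon\in\{0,\pm1\}^4$, put $x_\epsilon=\sum_i\epsilon_ix_i$. Let $g$ have mean one and be proportional to
$$\prod_{i=1}^4\{1+\cos(\xi x_i)\}=\sum_\epsilon2^{-\sum_i|\epsilon_i|}\cos(\xi x_\epsilon).$$
Under $dP'=g\,dP$ the components of (2.1) remain independent, and $U,V,e$ remain symmetric.

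Suppose that $x_\epsilon$ is an affine function of $(A,T+ve)$ for some $v\in\mathcal S$. Comparing the coefficients of $V$ and $e$ gives $\epsilon_3v=-\epsilon_4s$, so $\epsilon_3=\epsilon_4=0$. Comparing those of $X$ and $U$ then gives $\epsilon_1(1-\kappa)=-\epsilon_2\kappa$, so $\epsilon=0$. By compactness, $\mathrm{var}(x_\epsilon\mid A,T+ve)\ge c$ for all $\epsilon\ne0$ and $v\in\mathcal S$. Therefore
$$E(g\mid A,T+ve)=1+O\{\exp(-c\xi^2)\}.$$

Likewise, $\mathrm{var}(x_\epsilon\mid x)>0$ unless $\epsilon$ is $0$ or $\pm(1,1,1,1)$. With $\phi=\Phi'$, it follows that
$$E(g\gamma^*)-(1-\alpha)=\frac18\int_{-z}^z\cos(\xi x)\phi(x)\,dx+O\{\exp(-c\xi^2)\}=\frac{\phi(z)\sin(\xi z)}{4\xi}+O(\xi^{-2}).$$
Choose $\xi$ between $C_2\sqrt L$ and $C_2\sqrt L+2\pi/z$ with $\sin(\xi z)=-1$, where $C_2$ is large.

The variances of $U$ and $e$ under $P'$ differ from their prescribed values by $O\{\xi^2\exp(-c\xi^2)\}=O(n^{-2})$. They can be restored by mixing each of these two laws with a centred normal law, with weight $O(n^{-2})$. This changes the joint law of the $n+1$ areas by $O(1/n)$ in total variation. The coverage under $P'$ is therefore at least $1-\alpha-O(1/n)$, and Lemma 3 gives $\rho\ge cL^{-1/2}$. ∎
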